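\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\d{\mathrm{d}}
\def\eps{\varepsilon}
\def\tM{\widetilde{M}}
\def\tQ{\widetilde{Q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{\bf Lower Bounds on Derivatives of Costa's\\ Differential Entropy beyond Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $p_t$ be the density and $H(X_t)$ the entropy of an $n$-dimensional random vector after Gaussian noise of variance $t$ is added. McKean's inequality $C_2(m,n)$ bounds $(-1)^{m+1}(\d^m/\d t^m)H(X_t)$ below by its value for a Gaussian of the same variance. Guo, Yuan and Gao introduced the version $C_3(m,n)$ with an extra factor $1/n$ and proved four cases for log-concave $p_t$. We study how far log-concavity can be relaxed, assuming only that $p_t^{-1/\beta}$ is convex at the time considered. For $m=3,4,5$, the least $\beta$ that guarantees $C_2(m,n)$ has order $n$ as $n\to\infty$. The weaker inequality behaves differently. One absolute value of $\beta$ gives $C_3(3,n)$ in all dimensions, and $\beta$ of order $n^{3/4}$ suffices for $C_3(4,n)$. For $C_3(5,n)$ the threshold has exact order $n^{4/5}$, and below this order even the sign of the derivative can be wrong. The last statement is proved by lifting the univariate example of Gu and Sellke to radially decreasing densities in high dimension.
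\end{abstract}

\section{Introduction}

Costa's strengthening of the entropy power inequality \cite{Costa} is a statement about the first two derivatives of entropy along the heat flow. Several conjectures ask for its analogues at higher orders.

Let $X$ be a random vector in $\R^n$ with covariance matrix $\sigma^2I$. For $t>0$, let $X_t=X+Z_t$ with $Z_t\sim N_n(0,tI)$ independent of $X$. Write $p_t$ for the density of $X_t$ and $H(X_t)=-\int p_t\log p_t$. Let $X_{Gt}\sim N_n(0,(\sigma^2+t)I)$, and put
\[
F_m=2(-1)^{m+1}\frac{\d^m}{\d t^m}H(X_t),\qquad
F_m^G=2(-1)^{m+1}\frac{\d^m}{\d t^m}H(X_{Gt})=\frac{(m-1)!\,n}{(\sigma^2+t)^m}.
\]
The inequalities conjectured by Cheng and Geng \cite{CG}, by McKean \cite{McKean}, and by Guo, Yuan and Gao \cite{GYG} are, respectively,
\[
C_1(m,n):\ F_m\ge0,\qquad C_2(m,n):\ F_m\ge F_m^G,\qquad C_3(m,n):\ F_m\ge\tfrac1nF_m^G.
\]

All three hold for $m\le2$. With no assumption on the shape of $p_t$, $C_1(3,1)$ and $C_1(4,1)$ were proved in \cite{CG}, and $C_1(3,n)$ for $n\le4$ in \cite{GYG0}. Gu and Sellke \cite{GS} disproved $C_1(5,1)$.

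More is known when $p_t$ is log-concave. Toscani \cite{Toscani} treated the third order in every dimension. Zhang, Anantharam and Geng \cite{ZAG} proved $C_2(m,1)$ for $m\le5$. Guo, Yuan and Gao \cite{GYG} proved $C_3(3,2)$, $C_3(3,3)$, $C_3(3,4)$ and $C_3(4,2)$. Wang \cite{Wang} proved $C_1(m,n)$ for $m\le5$ and all $n$. At large orders there are log-concave counterexamples \cite{GS,ZFGW}.

Thus, to our knowledge, the available results for $m\ge3$ in arbitrary dimension rest on log-concavity. We ask how much of this hypothesis is needed. In \cite{GYG} it enters as the constraint $\mathbf L(p_t)\preceq0$, where $\mathbf L(p)=p\nabla^2p-\nabla p\,\nabla p^T$ and $\nabla^2$ is the Hessian. For $\beta>0$, we say that the \emph{$\beta$-convex condition} holds if $p_t^{-1/\beta}$ is convex, that is,
\begin{equation}\label{eq-beta}
\mathbf L(p_t)\preceq\tfrac1\beta\nabla p_t\,\nabla p_t^T.
\end{equation}
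This is $s$-concavity with $s=-1/\beta$, and it becomes weaker as $\beta$ decreases. The value $\beta=\infty$ gives log-concavity, and $\beta=n$ gives Borell's class of convex measures \cite{Borell}. As in \cite{GYG}, the condition is imposed on $p_t$ at the time where the derivative is taken. Unlike log-concavity, it need not be inherited from the law of $X$ (cf.\ \cite{IST}).

Guo, Yuan and Gao suggested that the right lower bound has the form $F_m\ge A(n)F_m^G$. We therefore define the best constant
\[
A_m(n,\beta)=\inf\{F_m/F_m^G:\ X\text{ and }t>0\text{ satisfy \eqref{eq-beta}}\}\le1.
\]
Our first result locates the range of McKean's inequality.

\begin{theorem}\label{th-1}
{\rm(a)} Under the $\beta$-convex condition, $C_2(3,n)$ holds if $\beta\ge(1+\sqrt{2(n+2)/3})^2$, $C_2(4,n)$ holds if $\beta\ge48n$, and $C_2(5,n)$ holds if $\beta\ge120n$.

{\rm(b)} For each $m\ge3$ there are $c_m>0$ and $n_m$ such that $A_m(n,\beta)<1$ whenever $n\ge n_m$ and $\beta\le c_mn$.
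\end{theorem}

The first bound in (a) is at most $n+5$, and it is at most $n$ for $n\ge39$. Conjecture $C_3$ survives far below the range of Theorem \ref{th-1}(a), and at order five we find where it stops.

\begin{theorem}\label{th-2}
There are absolute constants $K\ge120$ and $0<\kappa<1$ such that:

{\rm(a)} if $m\in\{3,4,5\}$ and $\beta\ge Kn^{1-1/m}$, then $A_m(n,\beta)\ge1-K^mn^{m-1}/\beta^m$;

{\rm(b)} if $1\le\beta\le\kappa n$, then $A_5(n,\beta)\le1-\kappa n^4/\beta^5$.

\noindent Consequently, under the $\beta$-convex condition, $C_3(m,n)$ holds for $m=3,4,5$ if $\beta\ge2Kn^{1-1/m}$, while $C_1(5,n)$ fails if $1\le\beta\le\kappa n^{4/5}$.
\end{theorem}

(For $n=1$, the assertion about $C_3$ follows from Theorem \ref{th-1}(a).) So $1-A_5(n,\beta)$ has exact order $n^4/\beta^5$ for $Kn^{4/5}\le\beta\le\kappa n$. If the law of $X_t$ is a convex measure, $m\le5$ and $n$ is large, the factor $1/n$ can be replaced by $1-O(1/n)$.

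By (b), Wang's theorem does not extend to any finite $\beta$ independent of the dimension. At order three such an extension does exist.

\begin{theorem}\label{th-3}
There are absolute constants $\beta_0<\infty$ and $c_0>0$ such that $A_3(n,\beta)\ge\max(c_0,1/n)$ for all $n\ge1$ and $\beta\ge\beta_0$. In particular, $C_3(3,n)$ holds in every dimension under the $\beta_0$-convex condition.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
 & $m=3$ & $m=4$ & $m=5$\\
\hline
$C_2(m,n)$ & $\Theta(n)$ & $\Theta(n)$ & $\Theta(n)$\\
$C_3(m,n)$ and $C_1(m,n)$ & $O(1)$ & $O(n^{3/4})$ & $\Theta(n^{4/5})$\\
\hline
\end{tabular}
\caption{Size of the least $\beta$ that guarantees each inequality, as $n\to\infty$}
\label{tab1}
\end{table}

Table \ref{tab1} summarizes the results. The proofs use several earlier ideas. The derivative formulas of Section 2 are instances of Ledoux's iterated gradients \cite{Ledoux}, and we regard their log-concave consequences as background. Bochner's identity is a standard tool for convex measures; see \cite{Nguyen}. Section 3.2 uses the all-or-nothing transition for a rare signal in Gaussian noise \cite{RXZ}. Section 6 adapts the method of integral constraints and sums of squares (SOS) of \cite{CG,ZAG,GYG} to a moving frame. The only computer-assisted input is the example of \cite{GS}, which is used only for Theorem \ref{th-2}(b).

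Section 2 sets up the computation and Section 3 proves Theorem \ref{th-1}. Sections 4 and 5 prove the two parts of Theorem \ref{th-2}. Section 6 proves Theorem \ref{th-3}, and Section 7 lists what remains open.

\section{Proof Framework}

\subsection{Notations}

Write $p_t=e^{-V}$, $g=\nabla V$, $M=\nabla^2V$, and let $V_j$ be the tensor of $j$th derivatives of $V$. Its entries are written $V_{abc}$ and so on, and repeated indices are summed. Let $M_\pm\succeq0$ be the positive and negative parts of $M$. Let $\omega$ be the operator norm of $M$, and put $\tr|M|^j=\tr M_+^j+\tr M_-^j$.

For tensors, $Y\cdot Y'$ and $|Y|$ are the Euclidean inner product and norm. The products $Yg$ and $MY$ act on the last index of $Y$, and $Y:M$ contracts its last two indices with $M$. Expectations are taken under $p_t$, with $\|Y\|_r=(\E|Y|^r)^{1/r}$ and $\|Y\|=\|Y\|_2$. The symbol $\lesssim$ hides an absolute constant.

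Condition \eqref{eq-beta} says that $\tM:=M+gg^T/\beta\succeq0$. It implies that
\begin{equation}\label{eq-neg}
M\succeq0\text{ on }g^\perp,\qquad \operatorname{rank}M_-\le1,\qquad \tr M_-\le|g|^2/\beta.
\end{equation}
For a tensor field $Y$, define
\[
Q(Y)=\E[Y\cdot MY],\qquad \tQ(Y)=\E[Y\cdot\tM Y]=Q(Y)+\|Yg\|^2/\beta.
\]
Finally, put $\lambda=\frac1n\E\tr M=\frac1n\E|g|^2$. The Cram\'er--Rao inequality gives $\lambda\ge1/(\sigma^2+t)$. Also $x_+^m\ge\lambda^m+m\lambda^{m-1}(x-\lambda)+(x-\lambda)_+^m$ for real $x$ and $m\ge2$. Hence
\begin{equation}\label{eq-jensen}
(m-1)!\,n\lambda^m\ge F_m^G,\qquad \E\tr M_+^m\ge n\lambda^m+\E\tr(M-\lambda I)_+^m.
\end{equation}

\subsection{Integral constraints}

For a vector field $Y$, let $\delta Y=g\cdot Y-\dv Y$. On tensors, $\delta$ acts on the last index. Then
\begin{equation}\label{eq-ibp}
\E[f\,\delta Y]=\E[\nabla f\cdot Y],\qquad \partial_i\delta Y=\delta\partial_iY+(MY)_i.
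\end{equation}
Writing $\partial_Y=Y\cdot\nabla$, the second formula gives Bochner's identity
\begin{equation}\label{eq-bochner0}
\delta(Y\,\delta Y'+\partial_YY')=\delta Y\,\delta Y'-\partial_jY_i\,\partial_iY'_j-Y\cdot MY'.
\end{equation}
Take $Y'=Y$, integrate, and sum over any further indices. For every tensor field we obtain
\begin{equation}\label{eq-bochner}
\|\delta Y\|^2\le\|\nabla Y\|^2+Q(Y).
\end{equation}

Each ratio $\partial^\alpha p_t/p_t$ is the conditional expectation of a polynomial in $Z_t$ given $X_t$. So all derivatives of $V$ have finite moments of every order, locally uniformly in $t>0$. This justifies differentiation under the integral. By cutoff and mollification, it also justifies integration by parts and \eqref{eq-bochner} for locally Lipschitz fields which, together with their gradients, have all moments.

\subsection{Compute $F_3$, $F_4$ and $F_5$}

Put $\Theta=\delta V_3$, $\Phi=V_{abcd}V_{abe}V_{cde}$ and $\Psi=V_{abc}M_{ad}M_{be}V_{dec}$.

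\begin{lemma}\label{lm-F}
For every $X$ and $t>0$,
\begin{align}
F_3&=\|V_3\|^2+2\E\tr M^3,\label{eq-F3}\\
F_4&=\|V_4\|^2+12Q(V_3)+6\E\tr M^4,\label{eq-F4}\\
F_5&=\|V_5\|^2+20Q(V_4)+30\E\Phi+60\|MV_3\|^2+60\E\Psi+24\E\tr M^5\label{eq-F5}\\
&\ge\|V_5\|^2+10Q(V_4)+10Q(\Theta)+35\|MV_3\|^2+24\E\tr M^5.\label{eq-F5b}
\end{align}
\end{lemma}

\begin{proof}
Let $\mathcal D=-\partial_t+\frac12\Delta-g\cdot\nabla$. Then $\frac{\d}{\d t}\E f=-\E\mathcal Df$ and $\mathcal D(fh)=f\mathcal Dh+h\mathcal Df+\nabla f\cdot\nabla h$. From $\partial_tV=\frac12\Delta V-\frac12|g|^2$ we get
\[
\mathcal Dg=0,\quad \mathcal DM=M^2,\quad \mathcal DV_{abc}=\sum_{3}M_{ae}V_{ebc},\quad
\mathcal DV_{abcd}=\sum_4M_{ae}V_{ebcd}+\sum_3V_{abe}V_{cde},
\]
where each sum runs over the indicated number of distinct placements of the free indices. It follows that
\begin{align*}
\mathcal D|g|^2&=|M|^2,&\mathcal D|M|^2&=2\tr M^3+|V_3|^2,\\
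\mathcal D\tr M^3&=3\tr M^4+3V_3\cdot MV_3,&\mathcal D|V_3|^2&=6V_3\cdot MV_3+|V_4|^2,\\
\mathcal D\tr M^4&=4\tr M^5+4|MV_3|^2+2\Psi,&\mathcal D|V_4|^2&=8V_4\cdot MV_4+6\Phi+|V_5|^2,
\end{align*}
and $\mathcal D(V_3\cdot MV_3)=3|MV_3|^2+4\Psi+2\Phi+V_4\cdot MV_4$. Starting from de Bruijn's identity $F_1=\E|g|^2$, we obtain \eqref{eq-F3}--\eqref{eq-F5}.

By \eqref{eq-ibp}, $\nabla\Theta=\delta V_4+MV_3$. Integrating by parts twice,
\begin{align*}
Q(\Theta)&=\E[V_{abc}\,\partial_c(M_{ae}\Theta_{eb})]
=\E[V_{abc}V_{aec}\Theta_{eb}]+\E[V_{abc}M_{ae}(\delta V_4)_{ebc}]+\E\Psi\\
&=2\E\Phi+\bigl(\E\Phi+Q(V_4)\bigr)+\E\Psi.
\end{align*}
Using this to eliminate $\E\Phi$ from \eqref{eq-F5} leaves $10Q(V_4)+10Q(\Theta)+60\|MV_3\|^2+50\E\Psi$ as the middle terms. In an eigenbasis of $M$ with eigenvalues $\mu_a$,
\[
|MV_3|^2+2\Psi=\tfrac13\sum_{a,b,c}(\mu_a+\mu_b+\mu_c)^2V_{abc}^2\ge0.
\]
This gives \eqref{eq-F5b}.
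\end{proof}

\section{The Range of $C_2(m,n)$}

\subsection{Proof of Theorem \ref{th-1}(a)}

\begin{lemma}\label{lm-hardy}
Under the $\beta$-convex condition, $Q(Y)\ge-\frac{4n}{\beta}\|\nabla Y\|^2$.
\end{lemma}

\begin{proof}
Since $\tQ(Y)\ge0$ and $Yg=\delta Y+\dv Y$, \eqref{eq-bochner} gives
\begin{equation}\label{eq-hardy}
-\beta Q(Y)\le\|Yg\|^2\le\Bigl(\sqrt{\|\nabla Y\|^2+Q(Y)}+\|\dv Y\|\Bigr)^2.
\end{equation}
If $Q(Y)<0$, the right side is at most $(1+\sqrt n)^2\|\nabla Y\|^2\le4n\|\nabla Y\|^2$.
\end{proof}

By \eqref{eq-jensen}, it suffices to show that $F_m\ge(m-1)!\,n\lambda^m$.

\emph{Order three.} Let $Y=M-\lambda I$. Since $\E\tr Y=0$,
\[
F_3-2n\lambda^3=\|V_3\|^2+2Q(Y)+4\lambda\|Y\|^2.
\]
For each fixed $k$, the Cauchy--Schwarz inequality gives
\[
\Bigl(\sum_iV_{iik}\Bigr)^2\le\Bigl(1+\frac{n-1}3\Bigr)\Bigl(V_{kkk}^2+3\sum_{i\ne k}V_{iik}^2\Bigr).
\]
Hence $|\dv Y|^2\le\frac{n+2}3|V_3|^2$. If $Q(Y)<-\frac12\|V_3\|^2$, then \eqref{eq-hardy} forces $\beta/2<(\sqrt{1/2}+\sqrt{(n+2)/3})^2$, contrary to the hypothesis.

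\emph{Order four.} For $\beta\ge48n$, Lemma \ref{lm-hardy} gives $12Q(V_3)\ge-\|V_4\|^2$. Now use \eqref{eq-F4} and \eqref{eq-jensen}.

\emph{Order five.} Let $\theta=4n/\beta\le1/30$. The divided difference of $x\mapsto x_-^2$ at $\mu_a,\mu_b$ has modulus at most $|\mu_a|+|\mu_b|$, so $|\nabla(M_-^2)|\le2|MV_3|$. Applying Lemma \ref{lm-hardy} to $V_4$, $\Theta$ and $M_-^2$, we get
\begin{gather*}
Q(V_4)\ge-\theta\|V_5\|^2,\qquad \E\tr M_-^5\le4\theta\|MV_3\|^2,\\
Q(\Theta)\ge-\theta\|\delta V_4+MV_3\|^2\ge-2\theta\bigl(\|V_5\|^2+Q(V_4)+\|MV_3\|^2\bigr).
\end{gather*}
Thus \eqref{eq-F5b} gives
\[
F_5-24\E\tr M_+^5\ge(1-30\theta)\|V_5\|^2+(35-116\theta)\|MV_3\|^2\ge0,
\]
and \eqref{eq-jensen} finishes the proof.\qed

\subsection{Proof of Theorem \ref{th-1}(b)}

Let $S\in\{0,1\}$ have mean $\eps\in(0,1)$, and put $L=\log(1/\eps)$ and $\eta=4\sqrt{L/n}$. Given $S$, let $X\sim N_n(0,(1+\eta S)I)$.

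We first check \eqref{eq-beta}. Let $b(x)$ and $v(x)$ be the conditional mean and variance of $1/(1+t+\eta S)$ given $X_t=x$. Then $g=bx$ and $M=bI-vxx^T$. The two possible values have ratio at most $1+\eta$, so $v\le\eta^2b^2/4$. Hence the $\beta$-convex condition holds at all times with $\beta=4/\eta^2=n/(4L)$.

With $s=1+t$, the entropy deficit $D_n(t)=H(X_{Gt})-H(X_t)$ equals
\[
\frac n2\bigl[\log(s+\eps\eta)-(1-\eps)\log s-\eps\log(s+\eta)\bigr]-I(S;X_t).
\]
Put $\gamma=8L/s^2$ and let $n\to\infty$. The first term tends to $\eps(1-\eps)\gamma/2$. By the central limit theorem, the log-likelihood ratio
\[
\frac{\eta|X_t|^2}{2s(s+\eta)}-\frac n2\log(1+\eta/s)
\]
converges in law to $N(-\gamma/2,\gamma)$ given $S=0$, and to $N(\gamma/2,\gamma)$ given $S=1$. The posterior entropy of $S$ is a bounded continuous function of this ratio. Therefore $I(S;X_t)\to I_\eps:=I(S;\sqrt\gamma S+Z)$, where $Z\sim N(0,1)$.

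We have $I_\eps\le\min(H(S),\eps\gamma/2)$. For a lower bound, write $I_\eps$ as the average of the relative entropies of the two conditional laws with respect to their mixture, and keep only the term $S=1$:
\[
I_\eps\ge-\eps\,\E\log\bigl(\eps+e^{-\gamma/2-\sqrt\gamma Z}\bigr)\ge\eps\bigl(\min(L,\gamma/2)-\sqrt\gamma-\log2\bigr).
\]
Since $H(S)\sim\eps L$ as $\eps\to0$, it follows that
\[
\lim_{\eps\to0}\lim_{n\to\infty}\frac{D_n(t)}{\eps L}=D(t):=\Bigl(\frac4{(1+t)^2}-1\Bigr)_+.
\]
For $m\ge3$ and small $h>0$,
\[
\sum_{j=0}^m(-1)^j\binom mjD(1-2h+jh)=D(1-2h)-mD(1-h)=(2-m)h+O(h^2)<0.
\]
Fix such an $h$ and then a small $\eps$. The same finite difference of $D_n$ is negative for all large $n$. By the mean value theorem, $(-1)^mD_n^{(m)}(t)<0$ for some $t>0$, which means $F_m<F_m^G$. We may take $c_m=1/(4L)$.\qed

\section{Proof of $C_3(m,n)$ for $\beta$ of Order $n^{1-1/m}$}

In this section we prove Theorem \ref{th-2}(a). The proof replaces the factor $n$ in Lemma \ref{lm-hardy} by the actual size of $|g|^2$.

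\subsection{Reduction to one estimate}

By Theorem \ref{th-1}(a) we may assume $\beta\le120n$. Let $K\ge120$ be chosen later, and put $G=\beta/K\ge n^{1-1/m}\ge1$. With $\Sigma=\E\tr(M-\lambda I)_+^m$, define a surplus $\mathcal S$ and an error $\mathcal X$ by
\[
\begin{array}{lll}
m=3:&\mathcal S=\Sigma,&\mathcal X=0;\\[2pt]
m=4:&\mathcal S=\Sigma+\|V_4\|^2+\tQ(V_3),&\mathcal X=\|V_3g\|^2;\\[2pt]
m=5:&\mathcal S=\Sigma+\|V_5\|^2+\tQ(V_4)+\tQ(\Theta)+\|MV_3\|^2,&\mathcal X=\|V_4g\|^2+\|\Theta g\|^2.
\end{array}
\]
Every term of $\mathcal S$ is nonnegative. Lemma \ref{lm-F}, \eqref{eq-neg} and \eqref{eq-jensen} give
\begin{equation}\label{eq-red}
F_m-(m-1)!\,n\lambda^m\ge\mathcal S-12\mathcal X/\beta-24\,\E(|g|^2/\beta)^m.
\end{equation}

Replacing $(X,t)$ by $(rX,r^2t)$ preserves \eqref{eq-beta} and multiplies all these terms by $r^{-2m}$. So we may normalize
\begin{equation}\label{eq-norm}
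\mathcal S+(n\lambda/G)^m=1.
\end{equation}
Then $\lambda\le G/n\le1$ and $\|\tr M_+\|_m\le n\lambda+n^{1-1/m}\Sigma^{1/m}\le2G$. Integration by parts gives
\[
\E|g|^{2m}=\E\bigl[|g|^{2m-2}\tr M+(2m-2)|g|^{2m-4}g\cdot Mg\bigr]\le9\,\E\bigl[|g|^{2m-2}\tr M_+\bigr].
\]
By H\"older's inequality and \eqref{eq-neg},
\begin{equation}\label{eq-size}
\||g|^2\|_m\le18G,\qquad \|\tr|M|\|_m\le3G,\qquad\|\tr\tM\|_m\le3G,\qquad\|\omega\|_m\le3.
\end{equation}
For the last bound we used $\omega\le\lambda+(\tr(M-\lambda I)_+^m)^{1/m}+\tr M_-$.

\begin{lemma}\label{lm-X}
Under \eqref{eq-norm}, $\mathcal X\lesssim G$, with a constant independent of $K$.
\end{lemma}

Given the lemma, the two negative terms of \eqref{eq-red} are $O(1/K)$. Choose $K$ so that their total size is at most $1$. By \eqref{eq-norm},
\[
F_m\ge(m-1)!\,n\lambda^m-(n\lambda/G)^m\ge(m-1)!\,n\lambda^m\bigl(1-K^mn^{m-1}/\beta^m\bigr).
\]
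The last bracket is nonnegative, so \eqref{eq-jensen} proves Theorem \ref{th-2}(a).

\subsection{Proof of Lemma \ref{lm-X}}

Put $Y=V_3g$ and $q=V_3:M$. Direct differentiation gives
\begin{equation}\label{eq-Y}
Y=\nabla(Mg)-M^2,\qquad\delta Y=\Theta g-q.
\end{equation}
For a symmetric tensor $T$, the Cauchy--Schwarz inequality in an eigenbasis of $\tM$ gives $|T:\tM|^2\le(\tr\tM)\,T\cdot\tM T$. Hence, for any function $f\ge0$,
\begin{equation}\label{eq-contr}
\E\bigl[f\,|T:M|\bigr]\le\bigl\|f(\tr\tM)^{1/2}\bigr\|\,\tQ(T)^{1/2}+\|fg\|\,\|Tg\|/\beta.
\end{equation}
Below, the expectation of a product of $m$ factors from \eqref{eq-size} is always bounded by H\"older's inequality.

\medskip\noindent\emph{Order four.} By \eqref{eq-Y},
\[
\mathcal X=\E[Mg\cdot\Theta g]-\E[Mg\cdot q]-\E[M^2\cdot Y].
\]
Since $\|\Theta\|\le1$ by \eqref{eq-bochner}, the first term is at most $\|\omega|g|^2\|\lesssim G$. The second is $\lesssim G+\sqrt{\mathcal X}$, by \eqref{eq-contr} with $T=V_3$ and $f=\omega|g|$. The third is $\lesssim\sqrt{G\mathcal X}$, because $|M^2|^2\le\omega^3\tr|M|$. Thus $\mathcal X\lesssim G+\sqrt{G\mathcal X}$, and $\mathcal X\lesssim G$.

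\medskip\noindent\emph{Order five.} Put $W=V_4g$ and $z=\mathcal X+G$, so that $1\le G\le z$. We will use
\[
\|MV_3\|\le1,\qquad\|\delta V_4\|\le1,\qquad\nabla Y=W+MV_3,\qquad|MY|\le|g|\,|MV_3|.
\]

{\bf S1.} We bound $q$ through the identity $q=M\,\delta M-\delta(M^2)$. Almost everywhere, $|\nabla(\omega^2)|\le|\nabla(M^2)|\le2|MV_3|$. By \eqref{eq-bochner},
\[
\|\delta(M^2)\|^2\le4+\E[\omega^4\tr|M|]\lesssim G.
\]
Since $\nabla\delta M=\Theta+M^2$, integration by parts gives
\[
\|\omega\,\delta M\|^2=\E[\nabla(\omega^2)\cdot M\delta M]+\E[\omega^2\,\Theta:M]+\E[\omega^2\tr M^3].
\]
The first term is at most $2\|\omega\,\delta M\|$. The second is $\lesssim\sqrt{Gz}$ by \eqref{eq-contr}, and the third is $\lesssim G$. Therefore
\begin{equation}\label{eq-q}
\|q\|^2\lesssim\sqrt{Gz},\qquad\|\delta Y\|\le\|\Theta g\|+\|q\|\lesssim\sqrt z.
\end{equation}

{\bf S2.} Let $I_1=\E[|g|^2|Y|^2]$ and $I_2=\E[(\tr\tM)|Y|^2]$. By \eqref{eq-Y} and integration by parts,
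\[
I_1=\E[|g|^2Mg\cdot\delta Y]-2\E[Mg\cdot YMg]-\E[|g|^2Y\cdot M^2].
\]
Using $\omega\le|M|$ and $|M|^2\le\omega\tr|M|$, we get
\[
I_1\le\|\omega|g|^3\|\,\|\delta Y\|+3\bigl\||g|^3|M|\bigr\|\,\|MV_3\|\lesssim G^{3/2}z^{1/2}+G^2\lesssim G^{3/2}z^{1/2}.
\]
Next, $\E[(\tr M)|Y|^2]=I_1-\E[g\cdot\nabla|Y|^2]$. Hence $I_2\le2I_1+2\sqrt{I_1}\|\nabla Y\|\lesssim I_1+z\lesssim Gz$.

{\bf S3.} We have $\|W\|^2=\E[Y\cdot\delta W]-\E[W\cdot MV_3]$ and $\delta W=(\delta V_4)g-V_4:M$. Apply \eqref{eq-contr} with $T=V_4$ and $f=|Y|$, and use $\beta\ge G$:
\[
\|W\|^2\le\sqrt{I_1}+\sqrt{I_2}+\sqrt{I_1}\,\|W\|/\beta+\|W\|\lesssim G^{1/4}z^{3/4}.
\]

{\bf S4.} By \eqref{eq-bochner},
\[
\|\delta Y\|^2\le\|\nabla Y\|^2+\E[|Y|\,|MY|]\le(\|W\|+1)^2+\sqrt{I_1}\lesssim G^{1/4}z^{3/4}.
\]
By \eqref{eq-Y} and \eqref{eq-q}, $\|\Theta g\|^2$ satisfies the same bound. Together with {\bf S3}, this gives $z\lesssim G^{1/4}z^{3/4}$. Since $z$ is finite, $z\lesssim G$.\qed

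\section{Failure of $C_1(5,n)$ below the Order $n^{4/5}$}

In this section we prove Theorem \ref{th-2}(b). We place a univariate counterexample across a thin spherical shell. The growth of the area of spheres offsets a steep radial decay of the density, and this steep decay makes \eqref{eq-beta} hold.

For a smooth potential $V$ in any dimension, let $\mathcal F[V]$ denote the right side of \eqref{eq-F5} for the density proportional to $e^{-V}$.

\subsection{The univariate profile}

We use the following result, restated in our normalization. Its proof is by certified numerical integration.

\begin{theorem}[Gu and Sellke {\cite[Proposition 1]{GS}}]\label{th-GS}
There is a finitely supported real random variable $X$ with $F_5<0$ at $t=2/3$.
\end{theorem}

\begin{lemma}\label{lm-U}
There is a smooth $U:\R\to\R$ such that $U''$ has compact support, $e^{-U}$ is integrable, and $\mathcal F[U]<0$.
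\end{lemma}

\begin{proof}
Let $U_0=-\log p_{2/3}$ for the example in Theorem \ref{th-GS}. Since $p_{2/3}$ is a finite mixture of Gaussians of variance $2/3$, the derivatives $U_0^{(j)}$, $j\ge2$, are bounded, and $U_0''\to3/2$ at $\pm\infty$. Take a smooth compactly supported $\zeta$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$. Define $U_L$ by $U_L=U_0$ on $[-L,L]$ and $U_L''(y)=\zeta(y/L)U_0''(y)$.

For large $L$, $U_L'\ge1$ on $[L,\infty)$ and $U_L'\le-1$ on $(-\infty,-L]$. So the mass of $e^{-U_L}$ outside $[-L,L]$ tends to zero. The integrand of \eqref{eq-F5} is bounded uniformly in $L$. Hence $\mathcal F[U_L]\to\mathcal F[U_0]<0$.
\end{proof}

\subsection{The radial density}

Fix $U$, and let $B\ge1$ bound $|U'|$ and $|U''|$. Given $n$ and $\beta\ge1$, set
\[
\theta=\frac{4B^2\beta}n,\qquad R=\sqrt{\frac n\theta},\qquad y(x)=\frac{|x|^2-R^2}{2R},\qquad V(x)=\frac\theta2|x|^2+U(y(x)).
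\]
Let $X$ have density $p$ proportional to $e^{-V}$. In {\bf S1}--{\bf S3}, the symbols $g$, $M$ and $\E$ refer to $p$. Put $v=x/R$ and $b=\theta+U'(y)/R$. Then
\[
g=bx,\qquad M=bI+U''(y)vv^T,\qquad|v|^2=1+2y/R.
\]

{\bf S1.} Since $\theta R=2B\sqrt\beta\ge2B$, we have $\theta/2\le b\le3\theta/2$. So $p$ is radially decreasing, and $b^2R^2/\beta\ge B^2\ge|U''|$. Hence $\tM\succeq\frac\theta2I$ everywhere.

{\bf S2.} Let $\theta\to0$ along any sequence of pairs $(n,\beta)$ with $\beta\ge1$. Then $n\to\infty$ and $R\to\infty$. The density of $y(X)$ is proportional to
\[
e^{-U(y)}\,(1+2y/R)^{n/2-1}e^{-ny/R},\qquad y>-R/2.
\]
The factor after $e^{-U}$ is at most $e^{-2y/R}$. It tends to $1$ pointwise, because $n/R^2=\theta$. Since $e^{-U}$ decays exponentially, dominated convergence applies to all continuous functions of $y$ of polynomial growth.

We have $\nabla y=v$ and $|\nabla^2y|=\sqrt n/R=\sqrt\theta$, and the higher derivatives of $y$ vanish. By the chain rule,
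\[
|V_j-U^{(j)}(y)v^{\otimes j}|\lesssim\sqrt\theta\,(1+|v|)^j,\qquad j=3,4,5.
\]
Also $M-U''(y)vv^T$ has operator norm at most $3\theta/2$. Thus each term of \eqref{eq-F5} except the last converges to the corresponding term of $\mathcal F[U]$. For the last one, $\tr M^5=(n-1)b^5+(b+U''(y)|v|^2)^5$. Therefore
\begin{equation}\label{eq-lim}
\mathcal F[V]=24n\,\E b^5+\mathcal F[U]+o(1).
\end{equation}

{\bf S3.} By symmetry $X$ has covariance $\sigma^2I$. From $n=\E[g\cdot x]=\E[b|x|^2]$ we get
\[
\sigma^{-2}=\frac{\E[b|v|^2]}{\E|v|^2}=\E b+\frac{2\operatorname{Cov}(U'(y),y)}{R^2\,\E|v|^2}=\E b+O(R^{-2}),\qquad\sigma^{-2}\le\frac{3\theta}2.
\]
As $\operatorname{Var}b=O(R^{-2})$, Taylor's formula gives $n(\E b^5-\sigma^{-10})=O(n\theta^3R^{-2})=O(\theta^4)$. So \eqref{eq-lim} shows that, for $\theta$ below an absolute constant,
\begin{equation}\label{eq-ratio}
\frac{\mathcal F[V]}{24n\sigma^{-10}}\le1-\frac{|\mathcal F[U]|}{48n(3\theta/2)^5}=1-\frac{|\mathcal F[U]|}{48(6B^2)^5}\cdot\frac{n^4}{\beta^5}.
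\end{equation}

{\bf S4.} It remains to pass to $t>0$, with $n$ and $\beta$ fixed. Outside a ball, $V=\theta_+|x|^2/2+\text{const}$ with $\theta_+>0$. So $p=\varphi h$, where $\varphi$ is the density of $N_n(0,I/\theta_+)$ and $h$ is smooth, positive, and constant outside the ball. Let $\varphi_t$ be the heat evolution of $\varphi$. Then
\[
p_t(x)=\varphi_t(x)\,\E\,h(\alpha x+\sqrt{\alpha t}\,Z),\qquad\alpha=(1+\theta_+t)^{-1},\quad Z\sim N_n(0,I).
\]
As $t\to0$, the second factor converges to $h$ uniformly, together with all its derivatives. So the derivatives of $-\log p_t$ of order at least two converge uniformly, and its gradient converges locally uniformly.

For small $t$, the Hessian of $-\log p_t$ is therefore positive definite outside the ball, and $\tM\succ0$ persists on the closed ball by {\bf S1}. Hence $p_t$ satisfies \eqref{eq-beta}. Moreover $F_5/F_5^G$ tends to the left side of \eqref{eq-ratio}. This proves Theorem \ref{th-2}(b).\qed

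\section{Proof of $C_3(3,n)$ for an Absolute Value of $\beta$}

In this section we prove Theorem \ref{th-3}. Where $|g|^2$ is of moderate size, a large $\beta$ makes the negative eigenvalue of $M$ harmless. Where $|g|^2$ is very large, as in Section 5, the direction of $g$ turns slowly. In that region we find an SOS representation whose coefficients do not depend on $n$.

Put $\mathcal E=\|V_3\|^2+\E\tr M_+^3$. The map $M\mapsto M_-$ is $1$-Lipschitz for the Euclidean norm. So \eqref{eq-bochner}, applied to $M_-$ and to $M$, gives
\begin{equation}\label{eq-E}
\E\tr M_-^3\le\|V_3\|^2,\qquad\E\tr|M|^3\le\mathcal E,\qquad\|\delta M\|^2\le\mathcal E.
\end{equation}

\subsection{The new variables}

On $\{g\ne0\}$, define
\begin{gather*}
\rho=|g|,\quad\nu=g/\rho,\quad\Pi=I-\nu\nu^T,\quad w=\delta g/\rho=\rho-(\tr M)/\rho,\quad a=\nu\cdot M\nu,\quad b=\Pi M\nu,\\
\tau=V_3(\nu,\nu,\nu),\qquad\xi=\Pi V_3(\nu,\nu,\cdot),\qquad\Gamma=\Pi V_3(\nu,\cdot,\cdot)\Pi.
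\end{gather*}
Since $\Pi M\Pi\succeq0$ by \eqref{eq-neg},
\begin{equation}\label{eq-point}
|V_3|^2\ge\tau^2+3|\xi|^2+3|\Gamma|^2,\qquad\tr M^3\ge a^3+3a|b|^2+3b\cdot Mb,\qquad b\cdot Mb\ge0.
\end{equation}
Differentiation, with $\nabla\delta g=\delta M+Mg$, gives
\begin{equation}\label{eq-frame}
\nabla\rho=M\nu,\qquad\partial_i\nu_j=\frac{(M\Pi)_{ij}}\rho,\qquad\delta\nu=w+\frac a\rho,\qquad\nabla w=M\nu+\frac{\delta M-wM\nu}\rho.
\end{equation}

\begin{lemma}\label{lm-w}
Let $\bar w$ be $w$ truncated to $[-\rho,\rho]$, with $\bar w=0$ where $g=0$. Then $\E\bar w^6\lesssim\mathcal E$.
\end{lemma}

\begin{proof}
By \eqref{eq-frame}, $|\nabla\bar w|\le2\omega+|\delta M|/\rho$ almost everywhere on $\{g\ne0\}$. So $f=\bar w^5/\rho$, extended by zero, is locally Lipschitz, and
\[
\E\bar w^6\le\E[f\,\delta g]=\E[5\bar w^4\partial_\nu\bar w-\bar w^5a/\rho]\le\E\bigl[11\bar w^4\omega+5|\bar w|^3|\delta M|\bigr].
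\]
Now use H\"older's inequality and \eqref{eq-E}.
\end{proof}

\subsection{Compute the constraints}

Fix $0<\eps<1/2$. The implied constants below do not depend on $\eps$. Put
\[
\ell=(\omega+w^2)^{1/2},\qquad\Omega=\{g\ne0,\ \ell<\eps\rho\},\qquad\Lambda=|V_3|+|\delta M|+(\tr|M|^3)^{1/2}+\ell^3.
\]
Let $\chi=\min\{1,\eps\log(\eps\rho/\ell)\}$ on $\Omega$, and $\chi=0$ elsewhere. This cutoff is locally Lipschitz on $\{g\ne0\}$. Since $w=\bar w$ on $\Omega$, Lemma \ref{lm-w} and \eqref{eq-E} give $\E[1_\Omega\Lambda^2]\lesssim\mathcal E$.

On $\Omega$, the rank bound in \eqref{eq-neg} gives $\tr|M|\le\rho^2-\rho w+2\omega\le2\rho^2$. Therefore
\[
|M|^2\le(\tr|M|\,\tr|M|^3)^{1/2}\le2\rho\Lambda,\qquad\ell^4|\nabla\nu|^2\le2\ell^4\Lambda/\rho\le2\eps\Lambda^2.
\]
When $a$ or $b$ is differentiated, the terms in which the derivative falls on $\nu$ are $O(\omega|\nabla\nu|)$. Together with \eqref{eq-frame}, this shows that on $\Omega$, up to errors of Euclidean norm $O(\sqrt\eps\Lambda)$,
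\begin{equation}\label{eq-approx}
\begin{gathered}
\nabla a\approx\tau\nu+\xi,\qquad\partial_ib_j\approx\nu_i\xi_j+\Gamma_{ij},\qquad\ell^2\nabla\nu\approx0,\\
\ell\,\nabla w\approx\ell(a\nu+b),\qquad\ell^2\delta\nu\approx\ell^2w.
\end{gathered}
\end{equation}

Introduce
\[
P=wa,\qquad s=w^3/5,\qquad u=wb,\qquad d=\delta b.
\]
On $\Omega$ we have $\delta(a\nu)\approx P-\tau$ and $|\delta(M\nu)|\le|\delta M|+|M|^2/\rho\le3\Lambda$. Hence $|d|\lesssim\Lambda$. Also $|\nabla(\ell^2)|\le|V_3|+2\ell|\nabla w|\lesssim\Lambda$, so $\ell^2|\nabla\chi|\lesssim\eps\Lambda$.

Let $Z$ be a smooth vector field on $\{g\ne0\}$ with $|Z|\lesssim\ell^2\Lambda$ and $|\delta Z|\lesssim\Lambda^2$ on $\Omega$. Then
\begin{equation}\label{eq-cut}
|\E[\chi\,\delta Z]|=|\E[Z\cdot\nabla\chi]|\lesssim\eps\mathcal E.
\end{equation}
The set $\{g=0\}$ contributes no boundary term. Indeed, a further cutoff between $\rho=r$ and $\rho=2r$ costs $O(r\,\E[1_\Omega\omega\Lambda])$, because $\ell\le\rho$ on $\Omega$, and this tends to zero with $r$.

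We apply \eqref{eq-cut} to the following eight fields. The right column follows from \eqref{eq-approx}. The last two rows also use \eqref{eq-bochner0}, with $(Y,Y')=(a\nu,b)$ and $(b,b)$.
\[
\begin{array}{c|l|l}
&Z&\delta Z\text{ on }\Omega,\text{ up to }O(\sqrt\eps\Lambda^2)\\ \hline
1&w^5\nu/25&s^2-Ps\\
2&w^3a\nu&5Ps-3P^2-5\tau s\\
3&wa^2\nu&P^2-2\tau P-a^3\\
4&w|b|^2\nu&|u|^2-2u\cdot\xi-a|b|^2\\
5&wab&Pd-u\cdot\xi-a|b|^2\\
6&w^3b&5sd-3|u|^2\\
7&ad\,\nu+a\,\partial_\nu b&(P-\tau)d-|\xi|^2-a|b|^2\\
8&d\,b+\partial_bb&d^2-|\Gamma|^2-b\cdot Mb
\end{array}
\]
Write $f\equiv f'$ if $|\E[\chi(f-f')]|\lesssim\sqrt\eps\,\mathcal E$. Every entry of the right column is $\equiv0$. Rows $1$, $2$, $6$, and the differences of row $5$ with rows $4$ and $7$, give five quadratic constraints $R_i\equiv0$:
\begin{gather*}
R_1=s^2-Ps,\qquad R_2=5Ps-3P^2-5\tau s,\qquad R_3=5sd-3|u|^2,\\
R_4=Pd-|u|^2+u\cdot\xi,\qquad R_5=\tau d+|\xi|^2-u\cdot\xi.
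\end{gather*}

\subsection{The SOS representation}

Let $\widehat E=\tau^2+3|\xi|^2+3d^2+2P^2-4\tau P+6|u|^2-12u\cdot\xi$. Expanding both sides verifies the identity below, in which all decimals are exact:
\begin{align*}
&\widehat E+5.68R_1-0.88R_2-1.36R_3+6R_4-2R_5\\
&\quad=(\tau-2P+2.2s-d)^2+(0.8P-0.8s+1.25d)^2+0.2(s-d)^2+0.2375d^2\\
&\qquad+|\xi-2u|^2+0.08|u|^2.
\end{align*}
The right side is positive definite in $(\tau,P,s,d,\xi,u)$, uniformly in $n$. So it is at least $\eta(\tau^2+3|\xi|^2+3d^2)$ for an absolute $\eta\in(0,1)$. By \eqref{eq-point} and rows $3$, $4$ and $8$,
\begin{align*}
(1-\eta)|V_3|^2+2\tr M^3&\ge(1-\eta)\bigl(\tau^2+3|\xi|^2+3|\Gamma|^2+3b\cdot Mb\bigr)+2a^3+6a|b|^2\\
&\equiv\widehat E-\eta(\tau^2+3|\xi|^2+3d^2).
\end{align*}
Therefore, with an absolute constant $C$,
\begin{equation}\label{eq-in}
\E\bigl[\chi\bigl((1-\eta)|V_3|^2+2\tr M^3\bigr)\bigr]\ge-C\sqrt\eps\,\mathcal E.
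\end{equation}

Put $N_\eps=\eps^{-1}e^{1/\eps}$. Where $\chi<1$, either $g=0$ or $\rho\le N_\eps\ell$. In both cases $\rho^2\le N_\eps^2(\omega+\bar w^2)$. By \eqref{eq-neg} and Lemma \ref{lm-w},
\[
\E[(1-\chi)\tr M_-^3]\lesssim N_\eps^6\beta^{-3}\mathcal E.
\]
Combining this with \eqref{eq-F3} and \eqref{eq-in}, and enlarging $C$, gives the first inequality below. The second follows from \eqref{eq-F3} and \eqref{eq-E}.
\[
F_3\ge\eta\|V_3\|^2-C\bigl(\sqrt\eps+N_\eps^6\beta^{-3}\bigr)\mathcal E,\qquad F_3\ge2\E\tr M_+^3-\|V_3\|^2.
\]
Choose $\eps$ and then $\beta_0$ so that $C(\sqrt\eps+N_\eps^6\beta_0^{-3})\le\eta/4$. For $\beta\ge\beta_0$, add $2/\eta$ times the first inequality to the second and use \eqref{eq-jensen}:
\[
(1+2/\eta)F_3\ge\mathcal E/2\ge n\lambda^3/2\ge F_3^G/4.
\]
Hence $A_3(n,\beta)\ge c_0:=\eta/(4\eta+8)$ for all $n$. Finally, enlarge $\beta_0$ so that $\beta_0\ge1/c_0+5$. Theorem \ref{th-1}(a) then gives $A_3(n,\beta)=1$ for $n<1/c_0$. This proves Theorem \ref{th-3}.\qed

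\section{Conclusion}

The $\beta$-convex condition separates the conjecture of Guo, Yuan and Gao from McKean's. At orders three to five and in high dimension, $C_2$ needs $\beta$ of order $n$, the scale of Borell's convex measures. Conjecture $C_3$ needs only a bounded $\beta$ at order three, and it needs $\beta$ of order exactly $n^{4/5}$ at order five.

Three questions remain. First, at order four we have only the sufficient condition $\beta\ge2Kn^{3/4}$. The construction of Section 5 gives no matching example, because $C_1(4,1)$ is true. Second, the constant $\beta_0$ from Section 6 is very large, and we do not know whether $C_1(3,n)$ holds for every quasi-concave $p_t$. Third, for convex measures in high dimension we have proved $C_2(3,n)$, but at orders four and five we reach the Gaussian bound only up to a factor $1-O(1/n)$.

\end{document}
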